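# A Short Convergence Proof for Adaptive Inexact SQP with Randomized Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the sequential quadratic programming (SQP) method of Hong, Na, and Kolar, which solves Newton systems by randomized sketching and performs a line search on an exact augmented Lagrangian. We give a short, self-contained proof of its almost sure global convergence and its local linear rate. The proof rests on four elementary lemmas, only one of which involves probability. The multipliers are bounded directly from the Newton system, which removes a circular step from the original analysis and needs no compactness assumption. The descent property follows by maximizing two scalar quadratics. The unit stepsize is obtained without forming the Hessian of the merit function, so the original assumption on third derivatives can be dropped.

## 1. Introduction

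Given $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$, the problem of interest is

$$\min_{x\in\mathbb R^n} f(x)\qquad\text{s.t. } c(x)=0. \tag{1.1}$$

Write $z=(x,\lambda)$ and $\mathcal L(z)=f(x)+\lambda^Tc(x)$. Hong, Na, and Kolar [9] solve (1.1) by an SQP method whose directions come from the sketching solver of [8]. Its stepsizes come from a line search on the exact augmented Lagrangian [1, 5]

$$\mathcal L_\eta(z)=\mathcal L(z)+\frac{\eta_1}{2}\|c(x)\|^2+\frac{\eta_2}{2}\|\nabla_x\mathcal L(z)\|^2. \tag{1.2}$$

The penalties $\eta=(\eta_1,\eta_2)$ and the solver tolerance are adjusted during the run. The main results of [9] say that the KKT residual tends to zero almost surely and that the local rate is linear.

The original proof uses eleven lemmas. It controls the solver through stopping times, a determinant bound for products of projections, and two negative binomial comparisons. It proves descent by a long expansion for the exact Newton direction, followed by a perturbation estimate. It also contains a circular step: the multiplier bound [9, Lemma 13] uses Lemmas 10–12 there, which need bounded Lagrangian Hessians, which are in turn deduced from the multiplier bound.

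The closest later work is the expanded version [10], which has slightly different algorithmic constants. It avoids the circularity by assuming that the primal-dual iterates lie in a compact set. It retains the stopping times, the two-stage descent estimate, and the third derivatives. A deterministic predecessor of these analyses is [11]. The stochastic variants [12, 14] use the same merit function and also assume bounded multipliers.

In this paper, we prove both theorems of [9] for the unchanged algorithm, with no assumption on the multipliers. Three observations shorten the argument. First, a full inexact step halves the size of the multiplier, up to an additive constant. The multipliers are therefore bounded regardless of the penalties. Second, we compare the inexact direction with the Newton step for the optimality residual alone. The primal part of that step is tangent to the constraints, and the descent estimate reduces to two scalar quadratics. Third, (1.2) is the Lagrangian plus a quadratic form in its gradient. Expanding these two parts separately gives a single identity from which the unit stepsize follows.

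The other ingredients are known, and we reprove what we use. The mean-square contraction that replaces the stopping times is due to Gower and Richtárik [8], and is applied to SQP in [12, 14]. Bounding multipliers through convex combinations goes back at least to [7], for exact subproblem solutions. Our bound on the Newton matrix uses the null-space method [13, Chapter 16], and the argument with rejected stepsizes is the usual one for the Armijo rule [2, Section 1.2]. Comparing the decrease of a full step with half the slope is classical [4]; see [6] for merit functions that are not twice differentiable. The final rate estimate is the standard inexact Newton argument [3].

## 2. Method

This section restates the algorithm of [9]. Norms are Euclidean or spectral, and $\vee,\wedge$ denote maximum and minimum. A subscript $k$ on a function means evaluation at $z_k$. Let $G$ be the Jacobian of $c$, let $g=\nabla f+G^T\lambda$ and $H=\nabla_x^2\mathcal L$, and put

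$$F=\nabla\mathcal L=\begin{pmatrix}g\\ c\end{pmatrix},\qquad J=\nabla^2\mathcal L=\begin{pmatrix}H&G^T\\ G&0\end{pmatrix},\qquad D=\begin{pmatrix}\eta_2I_n&0\\ 0&\eta_1I_m\end{pmatrix}.$$

Then, for any direction $d$,

$$\mathcal L_\eta=\mathcal L+\tfrac12F^TDF,\qquad \nabla\mathcal L_\eta^Td=F^T(d+DJd). \tag{2.1}$$

Outer iteration $k$ begins by choosing a symmetric approximation $B_k$ of $H_k$. The Newton matrix, the exact direction, and the residual of a candidate direction $d$ are

$$\Gamma_k=\begin{pmatrix}B_k&G_k^T\\ G_k&0\end{pmatrix},\qquad \Delta_k=-\Gamma_k^{-1}F_k,\qquad r=\Gamma_kd+F_k.$$

Starting from $d_{k,0}=0$, the solver draws sketching matrices $S_{k,j}$ with $n+m$ rows and computes

$$d_{k,j+1}=d_{k,j}-\Gamma_kS_{k,j}\big(S_{k,j}^T\Gamma_k^2S_{k,j}\big)^{\dagger}S_{k,j}^Tr_{k,j}. \tag{2.2}$$

Here $r_{k,j}$ is the residual of $d_{k,j}$, and $\dagger$ is the pseudoinverse.

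Fix $\xi_B\in(0,1]$, $\beta\in(0,1/2)$, $\rho\in(0,1)$, and $\nu>1$. Let $\sigma_k$ be the least eigenvalue of $G_kG_k^T$, let $\Upsilon_k=\|B_k\|\vee\|G_k\|\vee\|H_k\|$, and define

$$\Psi_k=\frac{7(\|B_k\|^2\vee1)}{\xi_B(\sigma_k\wedge1)},\qquad 
\delta_k^{\rm trial}=\frac{(1/2-\beta)\,\eta_2}{2\Psi_k^2(3\Upsilon_k+4\eta_2\Upsilon_k^2+\eta_1\Upsilon_k^2)}. \tag{2.3}$$

The algorithm carries $\eta_1,\eta_2>0$ and a tolerance $\delta\in(0,1)$ from one iteration to the next. At the start of iteration $k$, it replaces $\delta$ by $\delta\wedge\delta_k^{\rm trial}$.

**Step Acceptance Condition.** A direction $d$ is accepted when it passes both tests

$$\|r\|\le\frac{\delta\|F_k\|}{\|\Gamma_k\|\Psi_k}, \tag{2.4}$$

$$\nabla\mathcal L_\eta(z_k)^Td\le-\frac{\eta_2}{2}\|F_k\|^2. \tag{2.5}$$

The solver runs until (2.4) holds. If (2.5) then fails, the algorithm sets

$$\eta_1\leftarrow\nu^2\eta_1,\qquad \eta_2\leftarrow\eta_2/\nu,\qquad \delta\leftarrow(\delta/\nu^4)\wedge\delta_k^{\rm trial}, \tag{2.6}$$

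with $\delta_k^{\rm trial}$ evaluated at the new penalties, and the solver resumes. We write $d_k,r_k,\delta_k$ for the values at acceptance. The next iterate is $z_{k+1}=z_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that

$$\mathcal L_\eta(z_k+\alpha d_k)\le\mathcal L_\eta(z_k)+\alpha\beta\,\nabla\mathcal L_\eta(z_k)^Td_k. \tag{2.7}$$

Appendix C lists these steps as Algorithm 1.

## 3. Convergence Analysis

The global result uses the three assumptions of [9].

**Assumption 1** *The functions $f$ and $c$ are twice continuously differentiable. The primal iterates stay in an open convex set $\mathcal X$ on which $f$, $c$, and their first and second derivatives are bounded and Lipschitz continuous. The Jacobian is bounded below: $G_kG_k^T\succeq\xi_GI$ for some $\xi_G>0$ and all $k$.*

**Assumption 2** *For some $\Upsilon_B>0$ and all $k$, we have $\|B_k\|\le\Upsilon_B$, and $y^TB_ky\ge\xi_B\|y\|^2$ whenever $G_ky=0$.*

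**Assumption 3** *Each $S_{k,j}$ is drawn, independently of the past, as a copy of a random matrix $S$ with $\mathbb P(S^Tw\ne0)>0$ for every $w\ne0$.*

Assumption 1 spells out the wording of [9], and two points deserve comment.

The first concerns the bounds on the constraints. Upper bounds on $G$ and $\nabla^2c_i$ follow from the Lipschitz continuity of $c$ and $G$ assumed in [9]. The Jacobian is required there to be "bounded below". We state this in the form in which it is used in [9, Lemma 5] and assumed in [10]. Full rank alone would not suffice, as the infeasible example $f=0$, $c(x)=2+\arctan x$ shows.

The second concerns the trial points of the line search. The differentiability in [9] can be read as holding on $\mathbb R^n$, in which case we allow trial points to leave $\mathcal X$. It can also be read as holding only on $\mathcal X$. In that case the primal trial points must lie in $\mathcal X$ for (2.7) to be defined, and the Lipschitz functions above extend continuously to $\overline{\mathcal X}$. Our proof covers both readings. In either case, all iterates and trial points lie in a closed convex set $\mathcal Z$, namely $\mathbb R^{n+m}$ or $\overline{\mathcal X}\times\mathbb R^m$, on which $\mathcal L,F,J$ are continuous and Taylor's formula holds.

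Appendix A states the four lemmas. Lemma 3 converts the residual test into a relative error bound, and Lemma 4 shows that the solver passes this test almost surely. Lemma 5 bounds the multipliers. Lemma 6 shows that (2.6) is executed finitely often, after which the algorithm decreases one fixed function.

**Theorem 1 (Global convergence)** *Under Assumptions 1–3, with probability one, every iteration of Algorithm 1 terminates and $\|\nabla\mathcal L_k\|\to0$.*

The local result needs one more hypothesis, which is Assumption 5 of [9]. The third derivatives in Assumption 4 of [9] are not needed.

**Assumption 4** *$\|H_k-B_k\|\to0$ as $k\to\infty$.*

The tolerances are nonincreasing, so $\delta^\star=\lim_k\delta_k$ exists. When they are eventually constant, $\delta^\star$ is the stabilized value used in [9].

**Theorem 2 (Local linear convergence)** *Let Assumptions 1–4 hold, and suppose that $z_k$ converges to a stationary point $z^\star$ of (1.1). Then, with probability one, $\delta^\star\in(0,1)$ and, for all large $k$,*

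$$\alpha_k=1\qquad\text{and}\qquad\|z_{k+1}-z^\star\|\le\delta^\star\|z_k-z^\star\|.$$

*The same holds with any factor larger than $\delta^\star/2$ in place of $\delta^\star$.*

All proofs are in Appendix B.

## Appendix A. Lemmas

Assumptions 1–3 are in force, and each lemma applies to every outer iteration that the algorithm reaches. The letter $C$ denotes a positive constant that may change from line to line. It depends only on the bounds in the assumptions and the inputs of the algorithm. In particular, it does not depend on $k$ or on the current $\eta$ and $\delta$.

**Lemma 3 (Accuracy of inexact step)** *The matrix $\Gamma_k$ is invertible, with $\|\Gamma_k^{-1}\|\le\Psi_k/2\le C$. Every $d$ satisfying (2.4) obeys*

$$\|d-\Delta_k\|\le\frac\delta2\|\Delta_k\|,\qquad\|r\|\le\frac\delta2\|F_k\|,\qquad\|d\|\le\Psi_k\|F_k\|. \tag{A.1}$$

**Lemma 4 (Convergence of sketching solver)** *With probability one, for every $k$, the recursion (2.2), if continued indefinitely, satisfies $r_{k,j}\to0$ as $j\to\infty$.*

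**Lemma 5 (Bounded multipliers)** *There is a constant $R$ with $\|\lambda_k\|\le R$ for all $k$. Moreover, $\|J\|\le C$ on the convex set $\mathcal X\times\{\|\lambda\|\le R\}$, and $\Upsilon_k\le C$.*

**Lemma 6 (Descent of inexact step)** *Every $d$ satisfying (2.4) obeys*

$$\nabla\mathcal L_\eta(z_k)^Td\le\Big(-\eta_2+C\big(\eta_1^{-1}+\eta_2^2+\eta_1\delta\big)\Big)\|F_k\|^2. \tag{A.2}$$

*Consequently, (2.6) is executed only finitely many times in the whole run.*

## Appendix B. Proofs of Lemmas and Theorems

We omit the index $k$ when working within one outer iteration.

### B.1. Proof of Lemma 3

**Proof** Put $b=\|B\|\vee1$, $s=\sqrt\sigma\wedge1$, and $K=b^2/(\xi_Bs^2)=\Psi/7$. Take any $(u,v)$, and let $(p,q)=\Gamma(u,v)$ and $t=\|(p,q)\|$. Split $u=y+w$ with $y\in\ker G$ and $w\perp\ker G$. Since $Gw=q$, we have $\|w\|\le t/s$. Hence the vector

$$a:=p-Bw=By+G^Tv$$

satisfies $\|a\|\le\|p\|+b\|q\|/s\le\sqrt2\,bt/s$. From $\xi_B\|y\|^2\le y^TBy=y^Ta$ we get $\|y\|\le\|a\|/\xi_B$. Then $s\|v\|\le\|G^Tv\|\le\|a\|+b\|y\|\le2b\|a\|/\xi_B$. Because $s,\xi_B\le1\le b$, these bounds give

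$$\|(u,v)\|^2=\|w\|^2+\|y\|^2+\|v\|^2\le(1+2+8)K^2t^2\le(\Psi t/2)^2.$$

Thus $\Gamma$ is invertible and $\|\Gamma^{-1}\|\le\Psi/2$. Assumptions 1 and 2 give $\Psi\le C$.

Now let $d$ satisfy (2.4). Then

$$\|d-\Delta\|=\|\Gamma^{-1}r\|\le\frac{\delta\|F\|}{2\|\Gamma\|}\le\frac\delta2\|\Delta\|.$$

The second bound in (A.1) follows from $\|\Gamma\|\Psi\ge2\|\Gamma\|\|\Gamma^{-1}\|\ge2$. The third follows from $\|d\|\le2\|\Delta\|\le\Psi\|F\|$. ■

### B.2. Proof of Lemma 4

**Proof** Condition on the history up to the choice of $B_k$, and let $e_j=d_{k,j}-\Delta$. Then $r_{k,j}=\Gamma e_j$, and (2.2) reads $e_{j+1}=(I-P_j)e_j$, where $P_j$ is the orthogonal projection onto the range of $\Gamma S_{k,j}$.

For $e\ne0$, we have $P_je\ne0$ exactly when $S_{k,j}^T\Gamma e\ne0$, which has positive probability. So $e^T\mathbb E[P_j]e=\mathbb E\|P_je\|^2>0$, and the least eigenvalue $\mu$ of $\mathbb E[P_j]=\mathbb E[P_0]$ lies in $(0,1]$. Since $P_j$ is independent of $e_j$,

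$$\mathbb E\|e_{j+1}\|^2=\mathbb E\big[e_j^T(I-P_j)e_j\big]\le(1-\mu)\,\mathbb E\|e_j\|^2.$$

Therefore $\mathbb E\sum_j\|e_j\|^2<\infty$, and $e_j\to0$ almost surely. The union over $k$ of the exceptional null events is null. ■

### B.3. Proof of Lemma 5

**Proof** By Lemma 3 and Assumption 1, there is a constant $M$ with $\|\Gamma_k^{-1}(\nabla f_k,c_k)\|\le M$ for all $k$. Since $F_k=(\nabla f_k,c_k)+\Gamma_k(0,\lambda_k)$, this says that $\|(0,\lambda_k)+\Delta_k\|\le M$. Write $d_k=(u_k,v_k)$. By (A.1),

$$\|\lambda_k+v_k\|\le\|(0,\lambda_k)+d_k\|\le M+\tfrac12\|\Delta_k\|\le\tfrac32M+\tfrac12\|\lambda_k\|.$$

Let $R=\|\lambda_0\|\vee3M$. If $\|\lambda_k\|\le R$, then $\|\lambda_k+v_k\|\le R$. The point $\lambda_{k+1}$ lies on the segment from $\lambda_k$ to $\lambda_k+v_k$, so $\|\lambda_{k+1}\|\le R$. Induction gives the first claim. The others follow from $H=\nabla^2f+\sum_i\lambda_i\nabla^2c_i$ and Assumptions 1 and 2. ■

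### B.4. Proof of Lemma 6

**Proof** Write $d=(u,v)$. Substituting $Jd=r-F+((H-B)u,0)$ into (2.1) gives

$$\nabla\mathcal L_\eta^Td=F^Td+F^TD(r-F)+\eta_2g^T(H-B)u. \tag{B.1}$$

The case $F=0$ is trivial. With the matrices fixed, the right sides of (B.1) and (A.2) are quadratic in $(F,d,r)$, while $r=\Gamma d+F$ and (2.4) are invariant under scaling. We may thus assume $\|F\|^2=\|g\|^2+\|c\|^2=1$. Then $\|r\|\le\delta$ and $\|d\|\le C$ by (A.1), and $\|H-B\|\le C$ by Lemma 5.

Let $(y,w)=-\Gamma^{-1}(g,0)$. Then $Gy=0$ and $g=-By-G^Tw$. Also $d-(y,w)=\Gamma^{-1}(r-(0,c))$. Hence

$$g^Ty=-y^TBy\le-\xi_B\|y\|^2,\qquad\|u-y\|\le C(\|c\|+\delta).$$

Since $\eta_1$ never decreases and $\eta_2$ never increases, we have $\eta_2\le C$ and $1\le C\eta_1$. The three terms of (B.1) therefore satisfy

$$\begin{aligned}
F^Td=g^Tu+c^Tv&\le-\xi_B\|y\|^2+C(\|c\|+\delta),\\
F^TD(r-F)&\le-\eta_2(1-\|c\|^2)-\eta_1\|c\|^2+C\eta_1\delta,\\
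\eta_2g^T(H-B)u&\le C\eta_2\|y\|+C(\|c\|+\delta).
\end{aligned}$$

Adding them and using $\eta_2\|c\|^2\le C\|c\|$, we obtain

$$\nabla\mathcal L_\eta^Td\le-\eta_2+\big(C\|c\|-\eta_1\|c\|^2\big)+\big(C\eta_2\|y\|-\xi_B\|y\|^2\big)+C\eta_1\delta.$$

The two quadratics are at most $C^2/(4\eta_1)$ and $C^2\eta_2^2/(4\xi_B)$, which proves (A.2).

After $N$ executions of (2.6), the penalties $\eta_1$ and $\eta_2$ equal their initial values times $\nu^{2N}$ and $\nu^{-N}$, and $\delta\le\nu^{-4N}$. So $C(\eta_1^{-1}+\eta_2^2+\eta_1\delta)=O(\nu^{-2N})$. This is at most $\eta_2/2$ once $N$ reaches a threshold independent of $k$. From then on (2.4) implies (2.5), and (2.6) is never executed again. ■

### B.5. Proof of Theorem 1

**Proof** We work on the event of Lemma 4. If $F_k=0$, then $d_k=0$ and $\alpha_k=1$ are accepted at once. Otherwise the right side of (2.4) is positive, so each run of the solver ends. By Lemma 6, a direction is accepted after finitely many runs. It is a descent direction by (2.5), so backtracking ends as well.

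By Lemma 6, $\eta$ is constant from some iteration on, and we consider only those iterations. By (2.5) and (2.7), step $k$ decreases $\mathcal L_\eta$ by at least $\beta\eta_2\alpha_k\|F_k\|^2/2$. Since $\mathcal L_\eta(z_k)\ge f_k-R\|c_k\|\ge-C$,

$$\sum_k\alpha_k\|F_k\|^2<\infty. \tag{B.2}$$

Lemma 5 and (A.1) give $\|F_{k+1}-F_k\|\le C\alpha_k\|F_k\|$, and hence $\big|\|F_{k+1}\|^2-\|F_k\|^2\big|\le C\alpha_k\|F_k\|^2$. By (B.2), $\|F_k\|$ converges to a finite limit $\ell$. In particular, $d_k$ is bounded.

Suppose $\ell>0$. Then $\sum_k\alpha_k<\infty$, so $\alpha_k\to0$ and $z_k$ converges to some $\bar z\in\mathcal Z$. For large $k$, the stepsize $\alpha_k/\rho$ was rejected by (2.7). The mean value theorem then gives a point $\zeta_k$ between $z_k$ and $z_k+(\alpha_k/\rho)d_k$ with $\nabla\mathcal L_\eta(\zeta_k)^Td_k>\beta\nabla\mathcal L_\eta(z_k)^Td_k$. By (2.5),

$$\big(\nabla\mathcal L_\eta(\zeta_k)-\nabla\mathcal L_\eta(z_k)\big)^Td_k>\frac{(1-\beta)\eta_2}{2}\|F_k\|^2.$$

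The left side tends to zero, because $\zeta_k,z_k\to\bar z$ and $\nabla\mathcal L_\eta$ is continuous on $\mathcal Z$. The right side has a positive limit. This contradiction shows that $\ell=0$. ■

### B.6. Proof of Theorem 2

**Proof** We stay on the same event and take $k$ beyond the last execution of (2.6). Then $\eta$ is fixed and $\delta_k=\delta_{k-1}\wedge\delta_k^{\rm trial}$. Since $\Psi_k,\Upsilon_k\le C$, the numbers $\delta_k^{\rm trial}$ are bounded away from zero. Thus $\delta^\star\in(0,1)$.

We have $F(z^\star)=\lim_kF_k=0$ and $\|d_k\|\le C\|F_k\|$. Moreover, $J$ is continuous at $z^\star$, and $J_k-\Gamma_k\to0$ by Assumption 4. So $\Gamma_k$ may replace $J$ in the Taylor expansions below.

*Unit stepsize.* Since $\Gamma d=r-F$, Taylor's formula gives

$$F(z+d)=r+o(\|F\|),\qquad \mathcal L(z+d)-\mathcal L(z)=\tfrac12(F+r)^Td+o(\|F\|^2).$$

Put $h=d+D(r-F)$. By (2.1), $\nabla\mathcal L_\eta(z)^Td=F^Th+o(\|F\|^2)$. Using also $r^TDr-F^TDF=(F+r)^TD(r-F)$, we find

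$$\begin{aligned}
\mathcal L_\eta(z+d)-\mathcal L_\eta(z)&=\tfrac12(F+r)^Th+o(\|F\|^2)\\
&=\tfrac12\nabla\mathcal L_\eta(z)^Td+\tfrac12r^Th+o(\|F\|^2).
\end{aligned} \tag{B.3}$$

Let $\gamma=(1/2-\beta)\eta_2/2>0$. We have $\Psi\Upsilon\ge\Psi\|\Gamma\|/2\ge1$, so $\delta\le\delta^{\rm trial}$ implies $\delta(\Psi+\eta_1+\eta_2)\le\gamma$. By (A.1), $\|r\|\le\delta\|F\|/2$ and $\|h\|\le2(\Psi+\eta_1+\eta_2)\|F\|$. Hence $r^Th\le\gamma\|F\|^2$. By (2.5), $(1/2-\beta)\nabla\mathcal L_\eta(z)^Td\le-\gamma\|F\|^2$. Inserting both bounds into (B.3) gives

$$\mathcal L_\eta(z+d)-\mathcal L_\eta(z)-\beta\nabla\mathcal L_\eta(z)^Td\le\big(-\gamma/2+o(1)\big)\|F\|^2.$$

Therefore $\alpha_k=1$ for all large $k$.

*Rate.* Expanding $F$ at $z^\star$ gives $F_k=\Gamma_k(z_k-z^\star)+o(\|z_k-z^\star\|)$. Since $\|\Gamma_k^{-1}\|\le C$, it follows that $\Delta_k=-(z_k-z^\star)+o(\|z_k-z^\star\|)$. With $\alpha_k=1$, the first bound in (A.1) yields

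$$\|z_{k+1}-z^\star\|\le\|z_k-z^\star+\Delta_k\|+\frac{\delta_k}{2}\|\Delta_k\|\le\Big(\frac{\delta^\star}{2}+o(1)\Big)\|z_k-z^\star\|.$$

The factor on the right is eventually below any number larger than $\delta^\star/2$, and in particular below $\delta^\star$. ■

## Appendix C. Algorithm

**Algorithm 1:** The adaptive inexact SQP method of [9]

**Input:** $z_0$; initial values $\eta_1,\eta_2>0$ and $\delta\in(0,1)$; constants $\xi_B\in(0,1]$, $\beta\in(0,1/2)$, $\rho\in(0,1)$, $\nu>1$.

**For** $k=0,1,2,\dots$:

1. Evaluate $F_k,G_k,H_k$ and choose $B_k$.
2. Set $d\leftarrow0$ and $\delta\leftarrow\delta\wedge\delta_k^{\rm trial}$.
3. **While** (2.4) or (2.5) fails:
   - **While** (2.4) fails, draw a new sketch and update $d$ by (2.2).
   - **If** (2.5) fails, apply (2.6).
4. Set $d_k=d$ and $\delta_k=\delta$, and backtrack from $\alpha=1$ to find $\alpha_k$ satisfying (2.7).
5. Set $z_{k+1}=z_k+\alpha_kd_k$.
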